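\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Optimal Skew Perturbations for Penalized and Non-Gaussian Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the best contraction rate that a skew symmetric perturbation can give to Langevin dynamics when the potential is only known to satisfy $H_-\preceq\nabla^2V\preceq H_+$. The optimum over all skew matrices and all quadratic metrics is given by an exact eigenvalue formula, and all optimizers come from one factorization of the drift matrix. This extends the Gaussian theorems of Leli\`evre, Nier, and Pavliotis and of Guillin and Monmarch\'e to non-Gaussian targets. Suppose that $f$ is $\mu$ strongly convex with condition number $\chi$, and that $k$ linear constraints in $\R^d$ are enforced by a squared distance penalty with parameter $\delta$. When $k$ divides $d$, the optimal rate is exactly $\mu+2\delta^{-1}(1+\chi+\dots+\chi^{d/k-1})^{-1}$, and a tridiagonal matrix attains it. For every such $f$ and every $k\geq1$, a tuned Euler scheme with exact or stochastic gradients needs a number of iterations only logarithmic in $1/\delta$. For $\chi>1$ this number is exponential in $d/k$. We prove that no constant skew matrix and stepsize chosen from the curvature bounds can avoid an exponential cost as $\delta\to0$.
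\end{abstract}

\section{Introduction}

Let $\pi\propto e^{-V}$ be a distribution on $\R^d$ that we wish to sample. For any constant matrices $D\succeq0$ and $J=-J^\top$, the diffusion
\begin{equation}
dX_t=-(D+J)\nabla V(X_t)\,dt+\sqrt{2D}\,dW_t
\label{eq:sde}
\end{equation}
leaves $\pi$ invariant~\cite{MCF15}. The choice $D=I$, $J=0$ is the reversible Langevin diffusion. Kinetic and higher order Langevin diffusions also have this form, on an enlarged state space. We ask how fast~\eqref{eq:sde} can be made by the choice of $J$, and how much of the gain survives discretization.

Constrained sampling makes this question concrete. The penalty method of G\"urb\"uzbalaban, Hu, and Zhu~\cite{GHZ24} handles a convex constraint $\mathcal C$ by sampling from $\pi_\delta\propto e^{-V_\delta}$, where $V_\delta=f+\operatorname{dist}(\cdot,\mathcal C)^2/\delta$. The stepsize must then be of order $\delta$. Ali, Dong, and Wang~\cite{ADW26} add a skew perturbation, and prove Wasserstein bounds by assuming that the drift contracts in a quadratic metric. For a quadratic potential in two dimensions, they tune $J$ so that the iteration bound is logarithmic, instead of linear, in $1/\delta$. Their construction extends to quadratic potentials in higher dimensions by pairing each slow direction with a stiff one. It leaves open what happens for nonquadratic $f$, or when there are too few stiff directions to pair.

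For a Gaussian target with precision matrix $H$, the continuous time problem is solved. With $D=I$, the best rate is $\Tr(H)/d$, by Hwang, Hwang-Ma, and Sheu~\cite{HHS93} and Leli\`evre, Nier, and Pavliotis~\cite{LNP13}. If $D$ is also optimized subject to $\Tr D=d$, the best rate is $\lambda_{\max}(H)$, by Guillin and Monmarch\'e~\cite{GM16}; see also~\cite{AS21}. Both~\cite{LNP13} and~\cite{GM16} name nonquadratic potentials as the next problem. Zhu et al.~\cite{ZMSZ26} optimize $J$ for the discretized algorithm, and treat non-Gaussian targets by substituting the Fisher information matrix for $H$.

For nonquadratic potentials, the standard quantitative property is contraction in a quadratic metric. Monmarch\'e~\cite{Mon21} shows that it is equivalent to Wasserstein contraction in that metric, and verifies it for some generalized Langevin diffusions at high friction. For the kinetic Langevin diffusion, rates were obtained in~\cite{DR20}, and Sanz-Serna and Zygalakis~\cite[Section~7.2]{SZ21} found the optimal one by a computation with $2\times2$ matrices. The recent preprint~\cite{AC26} studies, for a given drift matrix, the best rate that holds for all smooth strongly convex potentials, and finds closed forms for several classes of matrices. These are the results closest to ours.

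Here we optimize over the skew matrix and the metric together, in every dimension and for arbitrary matrix bounds on the Hessian. This problem is not jointly convex. We solve it by writing
$$
D+J=(Y+Z)(Y-Z)^\top,
$$
after which the lower Hessian bound acts only on $Y$ and the upper bound acts only on $Z$. The paper makes four contributions.

\begin{itemize}
\item We prove an exact formula for the optimal contraction rate and describe all pairs of a skew matrix and a metric that achieve a given rate (Theorem~\ref{thm:main}).

\item For $H\preceq\nabla^2V\preceq\chi H$, we solve the problem of~\cite{GM16} in closed form, and we evaluate the rate for $D=I$ explicitly within a factor $1+\chi$ (Theorem~\ref{thm:spectra}). We also find the optimal rate for Langevin diffusions of every order (Corollary~\ref{cor:order}).

\item For $k$ penalized linear constraints, the gain over the reversible rate is of order $1/\delta$ even if $k=1$, and we compute it exactly when $k$ divides $d$ (Theorem~\ref{thm:penalty}). For a quadratic $f$ on a smooth convex body, the gain is only $\mathcal O(\delta)$ (Proposition~\ref{prop:body}).

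\item We extend the logarithmic iteration bound of~\cite{ADW26} to every smooth strongly convex $f$, every $k\geq1$, and stochastic gradients (Corollary~\ref{cor:euler}). A lower bound that assumes no contraction shows that an exponential dependence on $d/k$ is necessary (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:optimal} presents the general formula, Section~\ref{sec:penalty} applies it to penalized targets, and Section~\ref{sec:euler} treats the Euler scheme. The longer proofs are collected in the appendix.

We write $\|v\|_P^2=\langle v,v\rangle_P=v^\top Pv$, and $\W_{2,P}$ for the corresponding Wasserstein distance. Matrix norms are operator norms. The eigenvalues of a symmetric matrix, or of a product of two positive semidefinite matrices, are $\lambda_1\geq\dots\geq\lambda_d$. For $\chi\geq1$, put
\begin{equation}
[m]_\chi:=1+\chi+\dots+\chi^{m-1},\qquad\text{so that}\qquad [0]_\chi=0,\quad [m+1]_\chi=1+\chi[m]_\chi.
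\label{eq:qint}
\end{equation}
For $0\prec H_-\preceq H_+$, let $\mathcal V(H_-,H_+)$ be the class of $V\in C^2(\R^d)$ with $H_-\preceq\nabla^2V\preceq H_+$ everywhere. A pair $(J,P)$, with $J=-J^\top$ and $P\succ0$, \emph{contracts at rate $\rho$} if
\begin{equation}
\bigl\langle x-y,(D+J)(\nabla V(x)-\nabla V(y))\bigr\rangle_P\geq\rho\|x-y\|_P^2,\qquad x,y\in\R^d,
\label{eq:contraction}
\end{equation}
for every $V\in\mathcal V(H_-,H_+)$. For $D=I$, this is the condition assumed in~\cite[Section~3.1]{ADW26}. By the mean value theorem in one direction, and by taking $V$ quadratic in the other, it is equivalent to
\begin{equation}
\langle v,(D+J)Gv\rangle_P\geq\rho\|v\|_P^2\qquad\text{for all }v\in\R^d\text{ and }H_-\preceq G\preceq H_+.
\label{eq:matrix}
\end{equation}
Under~\eqref{eq:contraction}, synchronous coupling gives $\W_{2,P}(\nu_t,\nu_t')\leq e^{-\rho t}\W_{2,P}(\nu_0,\nu_0')$ for the laws of any two solutions of~\eqref{eq:sde}. The \emph{optimal contraction rate} $\rho_*(D;H_-,H_+)$ is the supremum of the rates of all pairs $(J,P)$.

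\section{Optimal Contraction of Nonreversible Langevin Dynamics}
\label{sec:optimal}

Our main result removes both $J$ and $P$ from the optimization. The matrices $D$, $H_-$, and $H_+$ need not commute.

\begin{theorem}
\label{thm:main}
Let $D\succeq0$, $0\prec H_-\preceq H_+$, and $\rho>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item Some pair $(J,P)$ contracts at rate $\rho$.
\item There are $Y,Z\in\R^{d\times d}$ such that
\begin{equation}
YY^\top-ZZ^\top=D,\qquad Y^\top H_-Y-Z^\top H_+Z\succeq\rho I.
\label{eq:YZ}
\end{equation}
\item There is $B\succeq0$ such that
\begin{equation}
\lambda_j\bigl(H_-(D+B)\bigr)\geq\rho+\lambda_j(H_+B),\qquad 1\leq j\leq d.
\label{eq:B}
\end{equation}
\end{enumerate}
Up to a positive scalar factor in $P$, the pairs in (i) are exactly
\begin{equation}
J=ZY^\top-YZ^\top,\qquad P^{-1}=(Y+Z)(Y+Z)^\top,
\label{eq:JP}
\end{equation}
with $Y,Z$ as in (ii). In particular, whenever either side is positive,
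\begin{equation}
\rho_*(D;H_-,H_+)=\sup_{B\succeq0}\ \min_{1\leq j\leq d}\Bigl\{\lambda_j\bigl(H_-(D+B)\bigr)-\lambda_j(H_+B)\Bigr\}.
\label{eq:formula}
\end{equation}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:main}.
\end{proof}

The choice $B=0$ gives the reversible rate $\lambda_{\min}(H_-D)$. Summing~\eqref{eq:B} over $j$ gives
\begin{equation}
d\rho\leq\Tr(H_-D)-\Tr\bigl((H_+-H_-)B\bigr).
\label{eq:trace}
\end{equation}
The first term is the Gaussian bound of~\cite{HHS93,LNP13}. The second is the cost of variation in the Hessian.

A continuous state dependent field $J(x)$ that works for the whole class cannot beat~\eqref{eq:formula}. Indeed, taking $V(x)=\frac12x^\top Gx$, $y=0$, and $x\to0$ in~\eqref{eq:contraction} shows that $J(0)$ satisfies~\eqref{eq:matrix}. The next proposition concerns two other relaxations: adapting a constant pair to the potential, and allowing a prefactor in place of a quadratic metric.

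\begin{proposition}
\label{prop:intrinsic}
Suppose $H_-\prec H_+$ and $\rho>0$.
\begin{enumerate}[(a)]
\item There is a single $V\in\mathcal V(H_-,H_+)$ such that every constant pair satisfying~\eqref{eq:contraction} for this $V$ satisfies it for the whole class.
\item Let $m\geq3$, and consider~\eqref{eq:sde} on $(\R^d)^m$ with the matrices $I_m\otimes D$ and $I_m\otimes J$. Suppose that, for some $C<\infty$,
$$
\W_2(\nu_t,\nu_t')\leq Ce^{-\rho t}\W_2(\nu_0,\nu_0')
$$
for all $t\geq0$, all initial laws, and all $V\in\mathcal V(I_m\otimes H_-,I_m\otimes H_+)$. Then $\rho\leq\rho_*(D;H_-,H_+)$.
\end{enumerate}
\end{proposition}

\begin{proof}
This is proved in Appendix~\ref{app:intrinsic}.
\end{proof}

\subsection{Construction of Tridiagonal Skew Matrices}

Suppose that $D$, $H_-$, and $H_+$ are diagonal in a common orthonormal basis. Partition this basis into ordered lists, which we call \emph{chains}. On a chain $e_1,\dots,e_m$, denote the diagonal entries of the three matrices by $d_j$, $h_j^-$, and $h_j^+$.

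\begin{lemma}
\label{lemma:chain}
Let $\rho>0$. Suppose that each chain carries numbers $b_j\geq0$, with $b_0=b_m=0$, such that
\begin{equation}
h_j^-(d_j+b_j)\geq\rho+h_{j-1}^+b_{j-1},\qquad 1\leq j\leq m.
\label{eq:chain}
\end{equation}
Then the rate $\rho$ is achieved by the skew matrix whose only nonzero entries are, along each chain,
\begin{equation}
J_{j,j+1}=-J_{j+1,j}=\sqrt{b_j(d_{j+1}+b_{j+1})},\qquad 1\leq j<m.
\label{eq:tridiagonal}
\end{equation}
\end{lemma}

\begin{proof}
On each chain, take $Y=\sum_j\sqrt{d_j+b_j}\,e_je_j^\top$ and $Z=\sum_{j<m}\sqrt{b_j}\,e_je_{j+1}^\top$. Then $YY^\top-ZZ^\top=D$, and $Y^\top H_-Y-Z^\top H_+Z$ is diagonal with entries $h_j^-(d_j+b_j)-h_{j-1}^+b_{j-1}$. Hence~\eqref{eq:YZ} holds, and~\eqref{eq:JP} gives~\eqref{eq:tridiagonal}.
\end{proof}

For example, let $D=I$ and $H_-=H_+=H$. Take one chain through the eigenvalues $h_j$ of $H$ in increasing order, with $h_jb_j=\sum_{i\leq j}(\Tr(H)/d-h_i)$. Together with~\eqref{eq:trace}, this recovers $\rho_*=\Tr(H)/d$.

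\subsection{Explicit Rates}

We now consider potentials whose Hessian stays within a factor $\chi$ of a fixed, possibly ill conditioned matrix. Families of numbers are counted with multiplicity.

\begin{theorem}
\label{thm:spectra}
Let $H\succ0$ have eigenvalues $\lambda_1\geq\dots\geq\lambda_d$, and let $\chi\geq1$.
\begin{enumerate}[(a)]
\item Let $r_\chi(H)$ be the $d$th largest of the numbers $\lambda_i/[m]_\chi$, where $1\leq i\leq d$ and $m\geq1$. Then
$$
r_\chi(H)\leq\rho_*(I;H,\chi H)\leq(1+\chi)\,r_\chi(H).
$$
\item The maximum of $\rho_*(D;H,\chi H)$ over $D\succeq0$ with $\Tr D=d$ equals the harmonic mean of the $d$ largest of the numbers $\lambda_i\chi^{-m}$, where $1\leq i\leq d$ and $m\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:spectra}.
\end{proof}

At $\chi=1$, part (b) gives the value $\lambda_1$ of~\cite{GM16}. For $\chi\geq\lambda_1/\lambda_d$ it gives $d/\Tr(H^{-1})$, which is the best rate with $J=0$. Thus nonreversibility improves on the best reversible preconditioner if and only if $\lambda_1/\lambda_d>\chi$.

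The remaining applications use the following class.

\begin{assumption}
\label{assumption:f}
The function $f\in C^2(\R^d)$ satisfies $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu\leq L$. We put $\chi=L/\mu$.
\end{assumption}

\begin{corollary}
\label{cor:order}
Let $N\geq2$ and $V(x,y)=f(x)+\frac12\|y\|^2$, with $y\in\R^{(N-1)d}$. Allow any skew matrix on $\R^{Nd}$, and any $D\succeq0$ that acts only on $y$ and has $\Tr D=\gamma d>0$. The best contraction rate that holds for all $f$ in Assumption~\ref{assumption:f} is $\gamma/(\chi+N-1)$.
\end{corollary}

\begin{proof}
This is proved in Appendix~\ref{app:order}.
\end{proof}

For $N=2$, this agrees with the kinetic rate in~\cite{SZ21}. At fixed total friction, further auxiliary variables can only lower the rate.

\section{Penalized Nonreversible Langevin Dynamics}
\label{sec:penalty}

In this section $D=I$ and $V_\delta=f+\operatorname{dist}(\cdot,\mathcal C)^2/\delta$.

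\subsection{Linear Constraints}

Let $\mathcal C$ be an affine subspace of codimension $k\geq1$, and let $\Pi$ be the orthogonal projection onto its normal space. As $f$ ranges over Assumption~\ref{assumption:f}, the potential $V_\delta$ ranges over $\mathcal V(H_-,H_+)$ with
\begin{equation}
H_-=\mu I+\frac2\delta\Pi,\qquad H_+=LI+\frac2\delta\Pi.
\label{eq:Hpm}
\end{equation}
For $k<d$, the reversible rate is $\mu$.

\begin{theorem}
\label{thm:penalty}
For the matrices in~\eqref{eq:Hpm} and every $\delta>0$,
$$
\mu+\frac{2}{\delta\,[\lceil d/k\rceil]_\chi}\leq\rho_*(I;H_-,H_+)\leq\mu+\frac{2}{\delta\,[\lfloor d/k\rfloor]_\chi}.
$$
The lower bound is achieved by a matrix of the form~\eqref{eq:tridiagonal}. In particular, if $k$ divides $d$, then
\begin{equation}
\rho_*(I;H_-,H_+)=\mu+\frac2\delta\cdot\frac1{1+\chi+\dots+\chi^{d/k-1}}.
\label{eq:penalty}
\end{equation}
\end{theorem}

\begin{proof}
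This is proved in Appendix~\ref{app:penalty}.
\end{proof}

The case $d=2$, $k=1$, $\chi=1$ is the tuned rate $\mu+1/\delta$ of~\cite[Section~3.4]{ADW26}. The Gaussian case is exceptional, however. For $d=100$ and $k=1$, the gain over $\mu$ is $2/(100\delta)$ when $\chi=1$, and $2/((2^{100}-1)\delta)$ when $\chi=2$. For $k=50$ and $\chi=2$, it is $2/(3\delta)$.

When $k$ divides $d$, the optimal matrix consists of $k$ identical blocks. If also $k\geq3$ and $\chi>1$, Proposition~\ref{prop:intrinsic}(b) shows that no matrix with this block structure has a better uniform Wasserstein contraction exponent than~\eqref{eq:penalty}, whatever the prefactor.

\subsection{Smooth Convex Bodies}

The normal of a smooth convex body takes every direction, and the penalty vanishes in the interior. Theorem~\ref{thm:main} shows that the contraction assumption of~\cite{ADW26} then allows almost no acceleration by a constant matrix.

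\begin{proposition}
\label{prop:body}
Let $\mathcal C$ be a convex body with $C^2$ boundary, and let $f$ be quadratic with Hessian $H\succ0$. If a constant pair $(J,P)$ satisfies~\eqref{eq:contraction} for $V=V_\delta$, then
$$
\rho\leq\lambda_{\min}(H)\left(1+\frac\delta2\Tr H\right).
$$
\end{proposition}

\begin{proof}
This is proved in Appendix~\ref{app:body}.
\end{proof}

\section{Iteration Complexity of the Euler Scheme}
\label{sec:euler}

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors, independent of $x_0$. Let $\nu_j$ be the law of $x_j$ in
\begin{equation}
x_{j+1}=x_j-\eta(I+J)\widetilde\nabla V(x_j)+\sqrt{2\eta}\,\xi_{j+1}.
\label{eq:euler}
\end{equation}
Write $\bar\nu_K=\frac1K\sum_{j=K}^{2K-1}\nu_j$ for the law of an iterate drawn uniformly from the second half of a run.

\subsection{Upper Bound}

\begin{assumption}
\label{assumption:sg}
The potential $V$ belongs to $\mathcal V(H,\chi H)$, and $\nu_0$ has a finite second moment. Each gradient estimate uses fresh independent randomness, and for every $x$,
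$$
\E\widetilde\nabla V(x)=\nabla V(x),\qquad \E\|\widetilde\nabla V(x)-\nabla V(x)\|_{H^{-1}}^2\leq\sigma^2d.
$$
\end{assumption}

We design $J$ for a slightly larger value of $\chi$. The resulting slack absorbs the discretization error.

\begin{theorem}
\label{thm:euler}
Suppose Assumption~\ref{assumption:sg} holds, and let $\theta,\ep\in(0,1]$. Put $\Lambda=\lambda_1(H)$ and $r=r_{(1+\theta)\chi}(H)$. Let $J$ be the tridiagonal matrix that achieves the lower bound of Theorem~\ref{thm:spectra}(a), with $(1+\theta)\chi$ in place of $\chi$. Take
$$
\eta=\frac{\theta\ep^2}{5000\,M},\qquad M:=\chi^2\left(\Lambda+\frac{\Tr H}{\theta d}\right)+\sigma^2\Lambda,
$$
and an integer
\begin{equation}
K\geq\frac2{\eta r}\log\left[\frac{16\Lambda}{\theta r}\left(1+\frac{\W_{2,H}(\nu_0,\pi)}{\ep\sqrt d}\right)\right].
\label{eq:K}
\end{equation}
Then $\W_{2,H}(\bar\nu_K,\pi)\leq\ep\sqrt d$. If $\sigma=0$, then also $\W_{2,H}(\nu_K,\pi)\leq\ep\sqrt d$.
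\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:euler}.
\end{proof}

\begin{corollary}
\label{cor:euler}
Let $f$ satisfy Assumption~\ref{assumption:f}, let $\mathcal C$ be an affine subspace of codimension $k\geq1$, and put $n=\lceil d/k\rceil$. Suppose Assumption~\ref{assumption:sg} holds with $V=V_\delta$ and $H=H_-$ from~\eqref{eq:Hpm}. With $\theta=1/n$, we have $\W_2(\bar\nu_K,\pi_\delta)\leq\ep\sqrt{d/\mu}$ for
$$
K=\mathcal O\left(\frac{(\chi^2+\sigma^2)\,n\,[n]_\chi}{\ep^2}\log\left[n[n]_\chi\left(2+\frac{\sqrt{\mu+2/\delta}\;\W_2(\nu_0,\pi_\delta)}{\ep\sqrt d}\right)\right]\right),
$$
where the implied constant is absolute. If $\sigma=0$, the same holds for $\nu_K$.
\end{corollary}

\begin{proof}
Here $\Lambda=\mu+2/\delta$ has multiplicity $k$, and $kn\geq d$. Hence $r\geq\Lambda/[n]_{(1+1/n)\chi}\geq\Lambda/(e[n]_\chi)$, and also $r\geq\mu$. Since $n\leq2d/k$, we have $n\Tr(H)/d\leq n\mu+2\Lambda$. Thus $M/r=\mathcal O((\chi^2+\sigma^2)[n]_\chi)$. Apply Theorem~\ref{thm:euler} and use $\mu I\preceq H\preceq\Lambda I$.
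\end{proof}

\subsection{Lower Bound}

In Corollary~\ref{cor:euler}, $\delta$ appears only inside the logarithm, but $[n]_\chi$ is exponential in $d/k$ when $\chi>1$. The next theorem shows that exponential growth is a property of the algorithm and does not come from the contraction method.

\begin{theorem}
\label{thm:lower}
Let $\chi>1$, let $\mathcal C$ be an affine subspace of codimension $k\geq1$, and put $\bar n=d/k$. For every constant skew matrix $J$ and every $\eta>0$, there is a quadratic $f$ satisfying Assumption~\ref{assumption:f} for which $I-\eta(I+J)\nabla^2V_\delta$ has spectral radius at least
$$
1-24\,\bar n^2\max\bigl\{L\delta,\ \chi^{3-\bar n/2}\bigr\}.
$$
Let $x_*$ minimize this $V_\delta$, and let $H=H_-$. If~\eqref{eq:euler} achieves $\W_{2,H}(\nu_K,\pi_\delta)\leq\sqrt d$ from every deterministic $x_0$ with $\|x_0-x_*\|_H\leq2\sqrt d$, then
$$
K\geq\frac1{48\,\bar n^2}\min\left\{\frac1{L\delta},\ \chi^{\bar n/2-3}\right\}.
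$$
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:lower}.
\end{proof}

Fix $\chi>1$. By Corollary~\ref{cor:euler} and Theorem~\ref{thm:lower}, one constant skew matrix can give $\operatorname{poly}(d)\log(1/\delta)$ iterations for the whole class if and only if $k=\Omega(d/\log d)$.

\section{Conclusion}

The optimal contraction rate of a Langevin diffusion with constant coefficients, over a class of potentials with two sided Hessian bounds, is given by the eigenvalue formula~\eqref{eq:formula}. For linear constraints, the formula shows that a tuned skew matrix always removes the stiffness of the penalty. The cost is polynomial in $d/k$ for a known isotropic quadratic $f$, and exponential in $d/k$ once the Hessian may vary by a fixed factor.

The results have three limits. First, $\rho_*$ is a contraction rate, and convergence to equilibrium can be faster than contraction, as it is for kinetic Langevin dynamics~\cite{CLW23}. Our iteration bounds accordingly leave a gap between the exponents $d/(2k)$ and $d/k$. Second, the potentials are strongly convex. Third, as in the Gaussian theory, a user who knows $H$ could precondition instead. The theorems measure what skew perturbations can achieve, and make no claim about the oracle complexity of sampling.

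\appendix

\section{Technical Details}

Besides standard eigenvalue inequalities, the proofs rely on three classical results. The first and third come from robust control, where it is standard to treat a gradient as a sector bounded nonlinearity; see~\cite{LRP16,SZ21} for this viewpoint in optimization and sampling.

\begin{lemma}
\label{lemma:tools}
\begin{enumerate}[(a)]
\item \emph{(S-lemma~\cite{PT07})} Let $q_0,q_1$ be real quadratic forms, with $q_1$ positive somewhere. If $q_0\geq0$ wherever $q_1\geq0$, then $q_0\geq sq_1$ for some $s\geq0$.
\item \emph{(Rotfel'd inequality, see~\cite{BU07})} If $\Psi:[0,\infty)\to[0,\infty)$ is concave and $A,B\succeq0$, then $\Tr\Psi(A+B)\leq\Tr\Psi(A)+\Tr\Psi(B)$.
\item \emph{(Kalman--Yakubovich--Popov lemma~\cite{Ran96})} Let $\mathcal A,\mathcal B,R$ be real square matrices. Suppose that the eigenvalues of $\mathcal A$ have negative real parts, that $\mathcal B$ is invertible, and that $\|R(i\omega I-\mathcal A)^{-1}\mathcal B\|\leq1$ for all $\omega\in\R$. Then there is a real symmetric $P$ with $2v^\top P(\mathcal Av+\mathcal Bp)\leq\|p\|^2-\|Rv\|^2$ for all real $v,p$.
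\end{enumerate}
\end{lemma}

Throughout the appendix, put
$$
\bar H=\tfrac12(H_++H_-),\qquad R=\bigl(\tfrac12(H_+-H_-)\bigr)^{1/2},\qquad\text{so that}\quad H_\pm=\bar H\pm R^2.
$$
If $\Gamma$ is symmetric and $\|\Gamma\|\leq1$, then $\bar H+R\Gamma R$ lies between $H_-$ and $H_+$. If $R$ is invertible, every symmetric matrix between them has this form. We also use the following fact. For real vectors $z\neq0$ and $p$, some symmetric $\Gamma$ satisfies $\Gamma z=p$ and $\|\Gamma\|=\|p\|/\|z\|$. A multiple of a reflection or of the identity does this.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For square matrices $Y,Z$, write $F=Y+Z$ and $E=Y-Z$. For every symmetric $G$,
\begin{equation}
FE^\top=(YY^\top-ZZ^\top)+(ZY^\top-YZ^\top),\qquad \langle Ew,GFw\rangle=\|Yw\|_G^2-\|Zw\|_G^2.
\label{eq:identities}
\end{equation}
If $F$ is invertible, $FE^\top=D+J$, and $P^{-1}=FF^\top$, then the substitution $v=Fw$ turns~\eqref{eq:matrix} into
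\begin{equation}
\langle Ew,GFw\rangle\geq\rho\|w\|^2\qquad\text{for all }w\in\R^d\text{ and }H_-\preceq G\preceq H_+.
\label{eq:wform}
\end{equation}

\paragraph{(ii) implies (i).} By~\eqref{eq:identities} and~\eqref{eq:YZ},
$$
\langle Ew,GFw\rangle\geq\|Yw\|_{H_-}^2-\|Zw\|_{H_+}^2\geq\rho\|w\|^2.
$$
Thus~\eqref{eq:wform} holds, and in particular $F$ is invertible. The pair in~\eqref{eq:JP} satisfies $FE^\top=D+J$ and $P^{-1}=FF^\top$, so it contracts at rate $\rho$.

\paragraph{(i) implies (ii).} Put $F=P^{-1/2}$ and $E=(D+J)^\top P^{1/2}$. Then~\eqref{eq:wform} holds, so $E$ is invertible. Let $q(w)=\langle Ew,\bar HFw\rangle-\rho\|w\|^2$. We claim that, after replacing $(F,E)$ by $(tF,E/t)$ for some $t>0$,
\begin{equation}
q(w)\geq\tfrac12\|RFw\|^2+\tfrac12\|REw\|^2,\qquad w\in\R^d.
\label{eq:balanced}
\end{equation}
This replacement changes neither $q$ nor $FE^\top$.

If $R=0$, the claim is~\eqref{eq:wform}. Suppose $R\neq0$. Whenever $\|p\|\leq\|RFw\|$, we have $p=\Gamma RFw$ for a symmetric $\Gamma$ with $\|\Gamma\|\leq1$. Taking $G=\bar H+R\Gamma R$ in~\eqref{eq:wform} gives $q(w)+\langle REw,p\rangle\geq0$. Since $RF\neq0$, Lemma~\ref{lemma:tools}(a) provides $s\geq0$ with
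$$
q(w)+\langle REw,p\rangle\geq s\bigl(\|RFw\|^2-\|p\|^2\bigr)\qquad\text{for all }w,p.
$$
Because $RE\neq0$, the left side is unbounded below in $p$ for some $w$. Hence $s>0$. The choice $p=-REw/(2s)$ yields $q(w)\geq s\|RFw\|^2+\|REw\|^2/(4s)$, which is~\eqref{eq:balanced} with $t=\sqrt{2s}$.

Now set $Y=(F+E)/2$ and $Z=(F-E)/2$. By~\eqref{eq:identities} and the parallelogram law, \eqref{eq:balanced} reads
$$
\|Yw\|_{\bar H}^2-\|Zw\|_{\bar H}^2-\rho\|w\|^2\geq\|RYw\|^2+\|RZw\|^2.
$$
This is the inequality in~\eqref{eq:YZ}. The symmetric and skew parts of $FE^\top=D+J$ give the equation in~\eqref{eq:YZ} and the formula for $J$. Finally, $FF^\top$ is a positive multiple of $P^{-1}$.

\paragraph{(ii) is equivalent to (iii).} Given~\eqref{eq:YZ}, put $B=ZZ^\top$. The matrix $Y^\top H_-Y$ has the same eigenvalues as $H_-YY^\top=H_-(D+B)$, and $Z^\top H_+Z$ has the same eigenvalues as $H_+B$. Weyl's monotonicity principle gives~\eqref{eq:B}.

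Conversely, given $B$, put $Y=(D+B)^{1/2}O_1$ and $Z=B^{1/2}O_2$. Choose the orthogonal matrices $O_1,O_2$ so that $Y^\top H_-Y$ and $Z^\top H_+Z$ are both diagonal with nonincreasing entries. Then~\eqref{eq:B} gives~\eqref{eq:YZ}. \qed

\subsection{Proof of Proposition~\ref{prop:intrinsic}}
\label{app:intrinsic}

Here $R$ is invertible. For every $\epsilon>0$, there is a smooth compactly supported $\phi$ with values in $[0,1]$, equal to $1$ near the origin, such that $2\|z\|\|\nabla\phi(z)\|+\|z\|^2\|\nabla^2\phi(z)\|\leq\epsilon$. One may take a slowly varying function of $\log\|z\|$. For symmetric $\Gamma$ with $\|\Gamma\|\leq1$, the product rule gives
\begin{equation}
\bigl\|\nabla^2\bigl(\tfrac12\phi(z)\,z^\top\Gamma z\bigr)\bigr\|\leq\|\Gamma\|+\epsilon.
\label{eq:bump}
\end{equation}

\paragraph{Part (a).} Let $(\Gamma_i)$ be dense among the symmetric matrices of norm less than one. To $\frac12\|x\|_{\bar H}^2$, add the functions in~\eqref{eq:bump} with $\Gamma=\Gamma_i$, $\epsilon=1-\|\Gamma_i\|$, and $z=R(x-x_i)$. Choose the points $x_i$ so that the supports are disjoint and locally finite. The sum $V$ lies in the class, and $\nabla^2V(x_i)=\bar H+R\Gamma_iR$. Hence~\eqref{eq:contraction} for this $V$ gives~\eqref{eq:matrix} for a dense set of $G$, and so for all $G$.

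\paragraph{Part (b).} Write $A=D+J$, and use the same symbol for a matrix and its block diagonal copies. The class is invariant under $V\mapsto a^2V(\cdot/a)$. After rescaling space by $a$, this operation divides the noise by $a$. Letting $a\to\infty$ with point masses as initial laws shows that the time $t$ flow of $\dot x=-A\nabla V(x)$ is $Ce^{-\rho t}$ Lipschitz for every $V$ in the class. In particular, the eigenvalues of $A\bar H$ have real parts at least $\rho$.

Let $\Gamma(t)$, $t\in\R$, be a smooth family of symmetric $2d\times2d$ matrices with $\sup_t\|\Gamma(t)\|<1$. We claim that every solution of
\begin{equation}
\dot y=-A\bigl(\bar H+R\Gamma(t)R\bigr)y,\qquad y\in\R^{2d},
\label{eq:switched}
\end{equation}
satisfies $\|y(T)\|\leq Ce^{-\rho T}\|y(0)\|$ for all $T>0$. Write $x=(\xi,y)\in\R^{(m-2)d}\times\R^{2d}$. A nonzero solution of $\dot\xi=-A\bar H\xi$ has nonzero velocity and is not periodic. It therefore embeds $[0,T]$, and there is a smooth compactly supported $\tau$ with $\tau(\xi(t))=t$ on $[0,T]$. Define
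$$
V(\xi,y)=\tfrac12\|x\|_{\bar H}^2+\tfrac12\phi(Ry)\bigl\langle Ry,\Gamma(\tau(\xi/b))Ry\bigr\rangle.
$$
The second derivatives of the last term that involve $\xi$ are $\mathcal O(1/b)$, uniformly in $x$. By~\eqref{eq:bump}, $V$ lies in the class if $\epsilon$ is small and then $b$ is large. The last term has zero gradient on $\{y=0\}$, so $(b\xi(t),0)$ is a trajectory. The linearized flow along it is block diagonal, and its $y$ block is~\eqref{eq:switched}. The Lipschitz bound proves the claim.

Fix $0<\rho'<\rho$ and $s=-\rho'+i\omega$, and suppose that $\|R(sI+A\bar H)^{-1}AR\|>1$. Then some $p\in\mathbb C^d$ satisfies $\|Ry_0\|>\|p\|$, where $y_0=-(sI+A\bar H)^{-1}ARp$. Identify $\mathbb C^d$ with $\R^{2d}$, and choose a real symmetric $\Gamma_0$ with $\Gamma_0Ry_0=p$ and $\|\Gamma_0\|<1$. Let $O_t$ be multiplication by $e^{i\omega t}$, and put $\Gamma(t)=O_t\Gamma_0O_t^\top$. Then $\Gamma(t)Re^{st}y_0=e^{st}p$, so $e^{st}y_0$ solves~\eqref{eq:switched}. Its norm is $e^{-\rho't}\|y_0\|$, which contradicts the claim.

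Lemma~\ref{lemma:tools}(c) therefore applies with $\mathcal A=\rho'I-A\bar H$ and $\mathcal B=-AR$. Taking $p=0$ gives $P\mathcal A+\mathcal A^\top P\preceq-R^2\prec0$, so $P\succ0$ by Lyapunov's theorem. Taking $p=\Gamma Rv$ with $\|\Gamma\|\leq1$ gives~\eqref{eq:matrix} at rate $\rho'$. Let $\rho'\to\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:spectra}}
\label{app:spectra}

\paragraph{A necessary condition.} Let $\Psi$ be the piecewise linear function with nodes $\Psi([m]_\chi)=m$, $m\geq0$. Its successive slopes are $\chi^{-m}$, so it is increasing and concave. By~\eqref{eq:qint}, $\Psi(1+\chi x)=1+\Psi(x)$ for all $x\geq0$.

Suppose that a rate $\rho>0$ is achieved. With $B$ from~\eqref{eq:B}, put $\widetilde D=H^{1/2}DH^{1/2}$ and $\widetilde B=H^{1/2}BH^{1/2}$. For $0\leq\alpha<\rho$ we have $\widetilde D\preceq\alpha I+(\widetilde D-\alpha I)_+$, so~\eqref{eq:B} gives
$$
\lambda_j\left(\frac{(\widetilde D-\alpha I)_++\widetilde B}{\rho-\alpha}\right)\geq1+\chi\,\lambda_j\left(\frac{\widetilde B}{\rho-\alpha}\right).
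$$
Apply $\Psi$, sum over $j$, and use Lemma~\ref{lemma:tools}(b). The terms containing $\widetilde B$ cancel, and we obtain
\begin{equation}
\Tr\Psi\left(\frac{(\widetilde D-\alpha I)_+}{\rho-\alpha}\right)\geq d.
\label{eq:necessary}
\end{equation}

\paragraph{A sufficient condition.} Let $D$ be diagonal in the eigenbasis of $H$, with entries $d_i$. Suppose that integers $n_i\geq0$ satisfy
\begin{equation}
\sum_in_i\geq d,\qquad \lambda_id_i\geq\rho[n_i]_\chi\quad\text{for all }i.
\label{eq:sufficient}
\end{equation}
The number of indices with $n_i=0$ is at most $\sum_{i:n_i\geq1}(n_i-1)$. We can therefore partition the basis into chains, each of which ends at an index $i$ with $n_i\geq1$ and has length $m\leq n_i$. On such a chain, put $b_j=\rho[j]_\chi/h_j^-$ for $1\leq j<m$. The right side of~\eqref{eq:chain} then equals $\rho[j]_\chi$. Thus~\eqref{eq:chain} holds for $j<m$, and~\eqref{eq:sufficient} gives it for $j=m$. Lemma~\ref{lemma:chain} achieves the rate $\rho$.

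\paragraph{Part (a).} Write $r=r_\chi(H)$. The integers $\#\{m\geq1:\lambda_i/[m]_\chi\geq r\}$ satisfy~\eqref{eq:sufficient} with $D=I$ and $\rho=r$. This proves the lower bound.

For the upper bound, let $n_i=\#\{m\geq1:\lambda_i/[m]_\chi>r\}$. Then $\sum_in_i\leq d-1$, and $\lambda_i\leq r[n_i+1]_\chi=r+\chi r[n_i]_\chi$. If $\rho\geq(1+\chi)r$, the left side of~\eqref{eq:necessary} with $\alpha=r$ is at most $\sum_i\Psi([n_i]_\chi)\leq d-1$. This is a contradiction.

\paragraph{Part (b).} Let $\Sigma$ be the sum of the $d$ smallest of the numbers $\chi^m/\lambda_i$, so that the asserted maximum is $d/\Sigma$. These numbers are nondecreasing in $m$. We may therefore index the $d$ smallest by $\{(i,m):m<n_i\}$, where $\sum_in_i=d$. Put $\rho=d/\Sigma$ and $d_i=\rho[n_i]_\chi/\lambda_i$. Then $\Tr D=d$ and~\eqref{eq:sufficient} holds.

Conversely, let $\Tr D=d$, suppose that $\rho>0$ is achieved, and put $s_i=\lambda_i(\widetilde D)/\rho$. By the definition of $\Psi$, we can write $s_i=\sum_{m\geq0}t_{im}\chi^m$ with $t_{im}\in[0,1]$ and $\sum_mt_{im}=\Psi(s_i)$. Inequality~\eqref{eq:necessary} with $\alpha=0$ gives $\sum_{i,m}t_{im}\geq d$. Von Neumann's trace inequality now yields
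$$
d=\Tr(H^{-1}\widetilde D)\geq\rho\sum_i\frac{s_i}{\lambda_i}=\rho\sum_{i,m}t_{im}\frac{\chi^m}{\lambda_i}\geq\rho\,\Sigma.
$$
Hence $\rho\leq d/\Sigma$. \qed

\subsection{Proof of Corollary~\ref{cor:order}}
\label{app:order}

The possible Hessians of $V$ are exactly the symmetric matrices between $H_-=\operatorname{diag}(\mu I,I)$ and $H_+=\operatorname{diag}(LI,I)$. Suppose that $\rho>0$ is achieved. By~\eqref{eq:B}, $D+B\succeq\rho H_-^{-1}$. The $x$ block of $D$ is zero, so the $x$ block of $B$ is at least $(\rho/\mu)I$. Inequality~\eqref{eq:trace} in dimension $Nd$ then gives $Nd\rho\leq\gamma d-(\chi-1)\rho d$.

For the converse, put $\rho=\gamma/(\chi+N-1)$. Use $d$ chains of length $N$, each consisting of one coordinate of $x$ followed by $N-1$ coordinates of $y$. Put $d_N=\gamma$, and $d_j=0$ for $j<N$. With $b_1=\rho/\mu$ and $b_j=\rho(\chi+j-1)$ for $1<j<N$, equality holds in~\eqref{eq:chain}. \qed

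\subsection{Proof of Theorem~\ref{thm:penalty}}
\label{app:penalty}

\paragraph{Lower bound.} Put $n=\lceil d/k\rceil$, $c=2/(\delta[n]_\chi)$, and $\rho=\mu+c$. Split an orthonormal basis of $\ker\Pi$ into $k$ lists of length at most $n-1$. Append to each list one vector of an orthonormal basis of the normal space. On a chain of length $m\leq n$, put $b_j=c[j]_\chi/\mu$ for $j<m$. The right side of~\eqref{eq:chain} is
$$
\mu+c+\chi c[j-1]_\chi=\mu+c[j]_\chi.
$$
The left side is $\mu+c[j]_\chi$ for $j<m$, and $\mu+c[n]_\chi$ for $j=m$. Hence Lemma~\ref{lemma:chain} applies.

\paragraph{Upper bound.} Let $B$ satisfy~\eqref{eq:B} with $\rho=\mu+c$ and $c>0$, and write $\beta_j=\lambda_j(B)$. The matrix $H_-(I+B)$ is similar to
$$
\mu(I+B)+\frac2\delta(I+B)^{1/2}\Pi(I+B)^{1/2},
$$
and the second term has rank $k$. By Weyl's inequality, $\lambda_{j+k}(H_-(I+B))\leq\mu(1+\beta_j)$ for $j\leq d-k$. Since $H_+\succeq LI$, we also have $\lambda_{j+k}(H_+B)\geq L\beta_{j+k}$. Thus~\eqref{eq:B} implies
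$$
\mu\beta_j\geq c+\chi\mu\beta_{j+k},\qquad 1\leq j\leq d-k.
$$
By induction, $\mu\beta_{d-i}\geq c[\lfloor i/k\rfloor]_\chi$ for $0\leq i<d$. Insert this into~\eqref{eq:trace}, and use $1+(\chi-1)[m]_\chi=\chi^m$:
$$
\frac{2k}\delta\geq dc+(\chi-1)\mu\Tr B\geq c\sum_{i=0}^{d-1}\chi^{\lfloor i/k\rfloor}\geq ck\,[\lfloor d/k\rfloor]_\chi.
$$
This is the stated bound on $c$. \qed

\subsection{Proof of Proposition~\ref{prop:body}}
\label{app:body}

We may assume $\rho>0$. Every unit vector $u$ is the outer normal at some $p\in\partial\mathcal C$, and $\nabla^2V_\delta(p+tu)\to H+\frac2\delta uu^\top$ as $t\downarrow0$. In the interior of $\mathcal C$, the Hessian is $H$. So the inequality in~\eqref{eq:matrix} holds for $G=H+\frac2\delta Q$ whenever $Q$ is an orthogonal projection of rank at most one.

For any vectors $a,b$, the matrix $ab^\top+ba^\top$ has at most one negative eigenvalue. The minimum of $a^\top Qb$ over $0\preceq Q\preceq I$ is therefore attained at such a projection. It follows that~\eqref{eq:matrix} holds with $H_-=H$ and $H_+=H+\frac2\delta I$. Take $B$ from Theorem~\ref{thm:main}. Inequality~\eqref{eq:trace} gives $\Tr B\leq\frac\delta2\Tr H$, and~\eqref{eq:B} gives $\rho\leq\lambda_d(H(I+B))\leq\lambda_{\min}(H)(1+\Tr B)$. \qed

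\subsection{Proof of Theorem~\ref{thm:euler}}
\label{app:euler}

As in~\cite{ADW26}, we couple the chain synchronously with a stationary diffusion. The new point is that every error enters through the factor $E^\top$ of $I+J=FE^\top$.

\paragraph{Bounds on the factors.} The construction in Lemma~\ref{lemma:chain} and Appendix~\ref{app:spectra} gives
$$
Y^\top HY-(1+\theta)\chi Z^\top HZ\succeq rI,\qquad Y^\top HY\preceq2\Lambda I.
$$
The second bound holds because $Y^\top HY$ is diagonal with entries $h_j^-+h_j^-b_j$, and both summands are at most $\Lambda$.

Let $F=Y+Z$ and $E=Y-Z$. For $H\preceq G\preceq\chi H$ and $w\in\R^d$, put $u=\langle Ew,GFw\rangle$. We have $\|Zw\|_G^2\leq\|Yw\|_G^2/(1+\theta)$. Hence $u\geq\frac\theta2\|Yw\|_G^2$ by~\eqref{eq:identities}, and both $\|Ew\|_G$ and $\|Fw\|_G$ are at most $2\|Yw\|_G$. Therefore
\begin{equation}
u\geq r\|w\|^2,\qquad \|Ew\|_G^2\vee\|Fw\|_G^2\leq\frac{8u}\theta,\qquad \|H^{1/2}E\|^2\vee\|H^{1/2}F\|^2\leq8\Lambda.
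\label{eq:factor}
\end{equation}
Taking $G=H$ gives $r\|w\|^2\leq\sqrt{8\Lambda}\,\|w\|\|Fw\|_H$, so
\begin{equation}
\frac{r^2}{8\Lambda}\|w\|^2\leq\|Fw\|_H^2\leq8\Lambda\|w\|^2.
\label{eq:equivalence}
\end{equation}

\paragraph{One step.} Let $X_t$ solve~\eqref{eq:sde} with $D=I$ and $X_0\sim\pi$, where $(x_0,X_0)$ is an optimal coupling for $\W_{2,H}$. Use the increments of $W$ as the Gaussian noise in~\eqref{eq:euler}. For $w_j=F^{-1}(x_j-X_{j\eta})$,
$$
w_{j+1}=w_j-\eta E^\top\bigl(G_jFw_j+\zeta_j+\epsilon_j\bigr).
$$
Here $G_j$ is the average of $\nabla^2V$ on the segment from $X_{j\eta}$ to $x_j$, and
$$
\zeta_j=\frac1\eta\int_{j\eta}^{(j+1)\eta}\bigl(\nabla V(X_{j\eta})-\nabla V(X_t)\bigr)dt,\qquad \epsilon_j=\widetilde\nabla V(x_j)-\nabla V(x_j).
$$
Put $u_j=\langle Ew_j,G_jFw_j\rangle$. By~\eqref{eq:factor}, Young's inequality, and $G_jH^{-1}G_j\preceq\chi G_j$,
\begin{align*}
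2|\langle Ew_j,\zeta_j\rangle|&\leq\frac{u_j}2+\frac{16}\theta\|\zeta_j\|_{H^{-1}}^2,\\
\eta\|E^\top(G_jFw_j+\zeta_j)\|^2&\leq16\eta\Lambda\left(\frac{8\chi u_j}\theta+\|\zeta_j\|_{H^{-1}}^2\right)\leq\frac{u_j}2+\|\zeta_j\|_{H^{-1}}^2.
\end{align*}
The last step uses $\eta\leq\theta/(256\chi\Lambda)$. The error $\epsilon_j$ is centered given $x_0$, $X_0$, the Brownian path, and the earlier gradient estimates. Expanding the square therefore gives
\begin{equation}
\E\|w_{j+1}\|^2\leq\E\|w_j\|^2-\eta\,\E u_j+\eta\beta,\qquad \beta:=\frac{17}\theta\E\|\zeta_0\|_{H^{-1}}^2+8\eta\Lambda\sigma^2d.
\label{eq:onestep}
\end{equation}

Integration by parts gives $\E_\pi\|\nabla V\|_{H^{-1}}^2=\E_\pi\Tr(H^{-1}\nabla^2V)\leq\chi d$. Also $\|H^{1/2}(I+J)H^{1/2}\|\leq8\Lambda$ by~\eqref{eq:factor}. By stationarity,
$$
\E\|\zeta_0\|_{H^{-1}}^2\leq\chi^2\sup_{t\leq\eta}\E\|X_t-X_0\|_H^2\leq\chi^2\bigl(128\eta^2\Lambda^2\chi d+4\eta\Tr H\bigr)\leq\chi^2\eta\left(\frac{\theta\Lambda d}2+4\Tr H\right).
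$$
Thus $\beta\leq68\eta dM$, and the choice of $\eta$ gives $16\beta/\theta\leq\ep^2d/4$.

\paragraph{The averaged law.} Since $u_j\geq r\|w_j\|^2$, \eqref{eq:onestep} gives $\E\|w_K\|^2\leq e^{-\eta rK}\E\|w_0\|^2+\beta/r$. Sum~\eqref{eq:onestep} over $K\leq j<2K$, and use $\eta rK\geq1$:
$$
\frac1K\sum_{j=K}^{2K-1}\E u_j\leq\frac{\E\|w_K\|^2}{\eta K}+\beta\leq re^{-\eta rK}\E\|w_0\|^2+2\beta.
$$
By~\eqref{eq:factor}, $\W_{2,H}^2(\nu_j,\pi)\leq8\E u_j/\theta$. Convexity of the squared distance and~\eqref{eq:equivalence} yield
\begin{equation}
\W_{2,H}^2(\bar\nu_K,\pi)\leq\frac{64\Lambda}{\theta r}e^{-\eta rK}\W_{2,H}^2(\nu_0,\pi)+\frac{\ep^2d}4.
\label{eq:averaged}
\end{equation}
Since $\theta r\leq\Lambda$, condition~\eqref{eq:K} makes the first term at most $\ep^2d/4$.

\paragraph{The last iterate.} Let $\sigma=0$. For two synchronously coupled Euler chains, the same computation holds with $\zeta_j=\epsilon_j=0$. It gives $\|w_{j+1}\|^2\leq(1-\eta r)\|w_j\|^2$, so the chain has an invariant law $\pi^\eta$ with a finite second moment. Applying~\eqref{eq:averaged} with $\nu_0=\pi^\eta$ and $K\to\infty$ gives $\W_{2,H}(\pi^\eta,\pi)\leq\ep\sqrt d/2$. For a general $\nu_0$, \eqref{eq:equivalence} and~\eqref{eq:K} give
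$$
\W_{2,H}(\nu_K,\pi^\eta)\leq\frac{8\Lambda}re^{-\eta rK/2}\Bigl(\W_{2,H}(\nu_0,\pi)+\tfrac12\ep\sqrt d\Bigr)\leq\tfrac12\ep\sqrt d.
$$
The triangle inequality gives the bound for $\nu_K$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $1-g$ be the maximum, over symmetric $Q$ with $\mu I\preceq Q\preceq LI$, of the spectral radius of $I-\eta(I+J)(Q+2\Pi/\delta)$. Take $f(x)=\frac12x^\top Qx$ for a maximizer $Q$. We must show that
\begin{equation}
g\leq24\,\bar n^2\max\{L\delta,\chi^{3-\bar n/2}\}.
\label{eq:gap}
\end{equation}
This also gives the bound on $K$. Indeed, the distance between means is at most the Wasserstein distance. The hypothesis on $\nu_K$ thus forces the $K$th power of the iteration matrix to have norm at most $1/2$ for $\|\cdot\|_H$. Hence $1-Kg\leq(1-g)^K\leq1/2$.

Since $g\leq1$, we may assume $g>0$ and $\bar n>6$. Put $\rho=g/\eta$. For every admissible $Q$, each eigenvalue $\zeta$ of $(I+J)(Q+2\Pi/\delta)$ satisfies
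\begin{equation}
\operatorname{Re}\zeta\geq\rho,\qquad|\zeta|\leq2/\eta.
\label{eq:eigs}
\end{equation}
Taking the trace gives $2k/\delta\leq2d/\eta$, that is, $\eta\leq\bar n\delta$. If $\rho<6\bar nL$, then $g<6\bar n^2L\delta$ and~\eqref{eq:gap} holds. Assume from now on that $\rho\geq6\bar nL$.

Let $J_0$ be the compression of $J$ to $\ker\Pi$. Call $\omega\in\R$ a \emph{frequency} if $i\omega$ is an eigenvalue of $J_0$, counted with multiplicity. We show that many positive frequencies lie in one interval, and that they must be spread out geometrically.

\paragraph{Range of the frequencies.} Let $X=H^{1/2}(I+J)H^{1/2}$, with singular values $s_i$ and eigenvalues $\zeta_i$. The latter satisfy~\eqref{eq:eigs}. Since $X+X^\top\succ0$, we have $(X+tI)^\top(X+tI)\succeq X^\top X+t^2I$ for $t>0$. Taking determinants gives $\prod_i(s_i^2+t^2)\leq\prod_i(|\zeta_i|+t)^2$. Because $\prod_is_i=\prod_i|\zeta_i|$, it follows that
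$$
\prod_i\left(1+\frac{t^2}{s_i^2}\right)\leq e^{2dt/\rho},\qquad \prod_i\left(1+\frac{s_i^2}{t^2}\right)\leq e^{4d/(\eta t)}.
$$
Take $t=\rho/\bar n$ in the first bound and $t=2\bar n/\eta$ in the second. Both right sides become $e^{2k}<10^k$. So fewer than $k$ of the $s_i$ are at most $\rho/(3\bar n)$, and fewer than $k$ are at least $6\bar n/\eta$.

The compression of $X$ to $\ker\Pi$ is $\mu(I+J_0)$, whose $d-k$ singular values are $\mu\sqrt{1+\omega^2}$. Compression does not increase singular values, so fewer than $k$ of them are at least $6\bar n/\eta$. Fewer than $2k$ of them are at most $\rho/(3\bar n)$. Otherwise, imposing the $k$ conditions $\Pi Xv=0$ on the span of their singular vectors would leave a subspace of dimension at least $k$ on which $\|Xv\|\leq\rho\|v\|/(3\bar n)$.

Thus more than $d-4k$ of these singular values lie between the two thresholds. We have $\rho/(3\bar n\mu)\geq2$, and the frequencies are symmetric about zero. Hence more than $(d-4k)/2$ frequencies lie in
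\begin{equation}
\left[\frac{\rho}{4\bar n\mu},\ \frac{6\bar n}{\eta\mu}\right],
\label{eq:range}
\end{equation}
an interval whose endpoints have ratio $24\bar n^2/g$.

\paragraph{Spacing of the frequencies.} We claim that an interval $[\omega_0,\chi\omega_0]$ with $\omega_0>0$ contains at most $k$ frequencies. Suppose it contains more. Let $\mathcal U$ be the complex span of the corresponding eigenvectors, and let $\Omega$ be the Hermitian operator $-iJ_0$ on $\mathcal U$. Since $\dim\mathcal U>k$, there is a unit vector $v\in\mathcal U$ with $\Pi Jv=0$. Write $\Omega v=av+z$, with $a=v^*\Omega v\geq\omega_0$ and $z\perp v$. Then
$$
(I+J)v=(1+ia)v+iz=\frac{1+ia}a\,(av+cz),\qquad c:=\frac{ia}{1+ia},\quad|c|<1.
$$
Decompose $\mathcal U$ into $\mathbb Cv$ and its orthogonal complement. Multiply the two off diagonal blocks of $\Omega$ by $c$ and $\bar c$ to obtain a Hermitian operator $\Omega'$ with $\Omega'v=av+cz$. Since $c$ is a convex combination of numbers of modulus one, $\Omega'$ is a convex combination of unitary conjugates of $\Omega$. Its spectrum therefore lies in $[\omega_0,\chi\omega_0]$.

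The conjugate space $\overline{\mathcal U}$ corresponds to negative frequencies, so it is orthogonal to $\mathcal U$. Define $Q$ as $L\omega_0(\Omega')^{-1}$ on $\mathcal U$, as the complex conjugate of this operator on $\overline{\mathcal U}$, and as $\mu I$ on the orthogonal complement of both. Then $Q$ is real symmetric and $\mu I\preceq Q\preceq LI$. The vector $u=\Omega'v$ satisfies $\Pi u=0$ and
$$
(I+J)(Q+2\Pi/\delta)u=L\omega_0(I+J)v=\frac{L\omega_0}a(1+ia)\,u.
$$
This eigenvalue has real part $L\omega_0/a\leq L<\rho$, which contradicts~\eqref{eq:eigs} and proves the claim.

\paragraph{Counting.} The interval~\eqref{eq:range} is covered by at most $1+\log_\chi(24\bar n^2/g)$ intervals of the form $[\omega_0,\chi\omega_0]$. Therefore
$$
k\bigl(1+\log_\chi(24\bar n^2/g)\bigr)>\frac{d-4k}2.
$$
Rearranging gives $g<24\bar n^2\chi^{3-\bar n/2}$, which proves~\eqref{eq:gap}. \qed

\end{document}
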